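# The Optimal Lower-Level Work in Derivative-Free Bilevel Optimization with Adaptive Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much lower-level work is needed to find a Goldstein stationary point of a Lipschitz, nonconvex bilevel problem with $n$ upper-level variables. The lower-level solver is a black box, and a solve with tolerance $\zeta$ costs $c(\zeta)$. For fixed stationarity targets and every nonincreasing cost with a doubling property, we give an explicit formula for the minimax work, exact up to a factor $n^{o(1)}$. For $c(\zeta)\asymp\zeta^{-p}$, the exponent of $n$ is $1+p/2$ if $p\le2$, is $2$ if $2\le p\le4$, and is $p/2$ if $p\ge4$. The best exponent with a fixed tolerance is $1+p/2$. Adaptive accuracy therefore improves the exponent exactly when $p>2$, and for $p\ge4$ it removes the whole factor $n$ usually paid for the lack of derivatives. The improvement is impossible if the tolerance is only ever tightened, or if the solver's errors may depend on earlier calls. The upper bound extends to inequality constraints through an exact penalty.

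**Keywords.** Bilevel optimization, derivative-free methods, adaptive accuracy, oracle complexity

**MSC codes.** 90C26, 90C56, 90C60

## 1. Introduction

We study the bilevel problem

$$
\min_{x\in\mathbb R^n}\ F(x,y(x))\quad\text{s.t.}\quad H(x,y(x))\le0,\qquad y(x)\in\arg\min_{z\in\mathcal Z}f(x,z). \tag{1.1}
$$

The functions $F$ and $H$ are black boxes. The response $y(x)$ is available only through a solver which, given a tolerance $\zeta>0$, returns a point within distance $\zeta$ of it.

Direct-search methods with a fixed tolerance are analyzed in [6, 15], and a trust-region method with dynamic accuracy in [7]. Cesaroni, Liuzzi and Lucidi [2] tighten the tolerance as the stepsize of a linesearch method shrinks, and they prove convergence for Lipschitz objectives. Their experiments ask how much lower-level work is saved by adapting the accuracy. The present paper addresses the worst-case version of that question.

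Without derivatives, a $(\delta,\epsilon)$-Goldstein stationary point can be found from $O(n\delta^{-1}\epsilon^{-3})$ evaluations [11]. The underlying two-point estimator tolerates errors of order $\delta\epsilon/\sqrt n$. Thus the benchmark, as a function of the dimension, is $n$ solves at a tolerance of order $n^{-1/2}$. For convex problems, Risteski and Li [17] identify the error level above which polynomially many evaluations no longer suffice.

Several works let the accuracy vary at a price. In [19, 20], the tolerances of given methods are optimized using their convergence bounds. Multilevel Monte Carlo estimators improve the dependence on the target accuracy [9, 14]. To our knowledge, these works neither improve the dimension dependence of the benchmark nor determine the optimal one.

The paper is organized as follows. Section 2 presents and analyzes a method for problems without upper-level constraints. Section 3 proves matching lower bounds and derives the main result, Theorem 4. Section 4 treats constraints, and Section 5 concludes.

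### 1.1. Contributions

Let $L_F$ be the Lipschitz constant of $F$ with respect to $y$, and put

$$
\zeta_\star=\frac{\delta\epsilon}{400L_F\sqrt n},\qquad 
\mathcal W(\zeta)=\sup_{1\le K\le\sqrt n}\Big(K^2\inf_{1\le k\le K}k^2c(k\zeta)\Big). \tag{1.2}
$$

In the following statements $n\to\infty$ and the other problem constants are fixed.

- We give a randomized method with expected work at most $n^{o(1)}\mathcal W(\zeta_\star)$, for every nonincreasing cost. The solver's error need not be continuous or unbiased.
- We prove that no randomized method does better, up to a factor $n^{o(1)}$, for any doubling cost.
- We prove that work $n^{1-o(1)}c(\zeta_\star)$ is necessary for doubling costs if the tolerances are nonincreasing, as they are in [2]. The same holds if the solver's errors may depend on earlier calls.

For $c(\zeta)=\max\{1,\zeta^{-p}\}$, the optimal work is as follows, up to $n^{o(1)}$.

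| Tolerances | $0\le p\le2$ | $2\le p\le4$ | $p\ge4$ |
|---|---|---|---|
| Fixed or nonincreasing | $n^{1+p/2}$ | $n^{1+p/2}$ | $n^{1+p/2}$ |
| Arbitrary | $n^{1+p/2}$ | $n^{2}$ | $n^{p/2}$ |

For $p\ge4$, the entire optimization costs as much as $n^{o(1)}$ solves at tolerance $\zeta_\star$.

### 1.2. Assumptions

**Assumption 1.** There are mappings $y(x)\in\arg\min_{z\in\mathcal Z}f(x,z)$ and $\tilde y(x,\zeta)$ with $\|\tilde y(x,\zeta)-y(x)\|\le\zeta$ for all $x\in\mathbb R^n$ and $\zeta>0$.

We write $\bar F(x)=F(x,y(x))$ and $P(x,\zeta)=F(x,\tilde y(x,\zeta))$.

**Assumption 2.** The function $F(x,\cdot)$ is $L_F$-Lipschitz, $\bar F$ is $L$-Lipschitz, and each $P(\cdot,\zeta)$ is Borel measurable. The starting point satisfies $\bar F(x_0)-\inf\bar F\le\Delta$.

**Assumption 3.** A *solve* at $(x,\zeta)$ returns $\tilde y(x,\zeta)$ and $P(x,\zeta)$ and costs $c(\zeta)$, where $c:(0,\infty)\to[1,\infty)$ is nonincreasing.

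**Remark 1.** Apart from measurability, Assumptions 1 and 2 are those of [2], imposed on $\mathbb R^n$ instead of a box. They give $|P(x,\zeta)-\bar F(x)|\le L_F\zeta$. Power costs arise from sublinear solvers. An objective gap $O(t^{-a})$ after $t$ iterations, together with growth of order $b$ around the solution, gives $p=b/a$. For example, $a=1/2$ and quadratic growth give $p=4$.

### 1.3. Notations and definitions

We write $B_\delta(x)$ for the closed Euclidean ball, $U[a,b]$ for the uniform law on a segment, and $*$ for convolution. The vector $Z$ is standard Gaussian, and $C$ denotes absolute constants. We assume $0<\epsilon\le L$.

**Definition 1** (Goldstein stationarity [21]). Let $\partial$ be the Clarke subdifferential and let $\partial_\delta\bar F(x)=\operatorname{conv}\bigcup_{x'\in B_\delta(x)}\partial\bar F(x')$. A point $x$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta\bar F(x))\le\epsilon$.

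The definition in [2] omits the convex hull. That stronger condition requires exponentially many evaluations in $n$, even when they are exact [10], so we use the standard one.

**Definition 2** (Minimax work). A *method* knows $n,L_F,L,\Delta,\delta,\epsilon,c$ and $x_0$, and accesses the problem only through solves. It may be adaptive and randomized. Its *work* is the total cost of its solves. It *achieves* $W$ if, on every instance satisfying Assumptions 1 and 2, it has expected work at most $W$ and returns a $(\delta,\epsilon)$-stationary point with probability at least $3/4$. The infimum of the achievable values is $W^*(n)$.

## 2. Unconstrained Upper-Level Problem

In this section we minimize $\bar F$ over $\mathbb R^n$. Fix an integer $r\ge0$ and numbers $1=K_0\le K_1\le\dots\le K_r$, and put $K_{r+1}=\sqrt n$. A solve of *level* $j\le r$ has tolerance $K_j\zeta_\star$. Define

$$
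\kappa=1+\frac{80L}{\epsilon},\quad J=\lceil49^r\kappa^2\rceil,\quad \mu_j=J^jK_j,\quad M_j=\lceil4J\kappa K_j\mu_j\rceil,\quad N=\Big\lceil\frac{400\Delta}{\delta\epsilon}+2\kappa\Big\rceil .
$$

We require

$$
4\kappa J^{r+2}K_r\le\sqrt n. \tag{2.1}
$$

With $\sigma=\delta/(5\sqrt n)$, rescale the problem by

$$
g(z)=\frac{80}{\epsilon\sigma}\bar F(\sigma z),\qquad g_j(z)=\frac{80}{\epsilon\sigma}P(\sigma z,K_j\zeta_\star).
$$

Then $g$ is $(\kappa-1)$-Lipschitz and $|g_j-g|\le K_j$. Moreover, $\sigma z$ is $(\delta,\epsilon)$-stationary exactly when $\operatorname{dist}(0,\partial_{5\sqrt n}\,g(z))\le80$.

For $\tau\ge1$ let

$$
G_{j,\tau}(z)=\mathbb E\,g_j(z+\sqrt\tau Z),\qquad \Phi=G_{0,3}.
$$

**Lemma 1.** For all $z$ and $\tau\ge1$,

$$
\|\nabla G_{j,\tau}(z)-\mathbb E\nabla g(z+\sqrt\tau Z)\|\le K_j,\qquad \|\nabla G_{j,\tau}(z)\|\le\kappa K_j,\qquad \|\nabla^2G_{j,\tau}(z)\|_{\rm op}\le\kappa K_j .
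$$

**Proof.** Let $e=g_j-g$ and let $v$ be a unit vector. The first two derivatives along $v$ of the smoothing of $e$ are

$$
\tau^{-1/2}\,\mathbb E[e(z+\sqrt\tau Z)\,v^\top Z]\quad\text{and}\quad\tau^{-1}\,\mathbb E[e(z+\sqrt\tau Z)((v^\top Z)^2-1)].
$$

Both are bounded by $K_j$, since $\mathbb E|Z_1|\le1$ and $\mathbb E|Z_1^2-1|\le1$. The corresponding derivatives for $g$ are $\mathbb E[v^\top\nabla g]$ and $\tau^{-1/2}\mathbb E[(v^\top\nabla g)(v^\top Z)]$, and both are bounded by $\kappa-1$. Finally, $\kappa-1+K_j\le\kappa K_j$. $\square$

In particular, $G_{0,\tau}$ and $\Phi$ are $\kappa$-Lipschitz.

### 2.1. A multilevel derivative-free method for bilevel programming

The method manipulates gradients without computing their coordinates. An *implicit vector* is an expression

$$
v=v_0+\sum_i\lambda_i\nabla G_{j_i,\tau_i}(z_i),\qquad\tau_i\ge1,
$$

stored as the finite list of known data $v_0,\lambda_i,j_i,\tau_i,z_i$. Its *weight* at level $j$ is $w_j=\sum_{i:j_i=j}|\lambda_i|$. Linear combinations of implicit vectors require no solves. The only operation that uses the solver is

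$$
\mathrm{Draw}(v,\tau),\quad\text{which returns an explicit sample from }\mathcal N(v,\tau I).
$$

Proposition 3 implements it, up to a small total variation error, with a number of solves that does not depend on $n$.

The method has three layers.

(i) *Sweep* moves a point along an implicit displacement $u$, while taking gradient steps on a coarse objective. Every draw adds noise, and the smoothing variance is lowered by exactly the variance added.

(ii) *Transfer* adjusts $u$ until the average of the level-$j$ gradients met by the sweeps agrees with an average of level-$(j-1)$ gradients. This rewrites an accurate gradient in terms of cheaper solves.

(iii) The outer loop computes coordinates only at the coarsest level.

**Algorithm 1: DF-AT (derivative-free method with accuracy transfer)**

1. Set $z^1=x_0/\sigma$ and $\alpha=\sqrt n/J$.
2. For each epoch $k=1,\dots,N$:
   - Set $z_0=z^k$ and $d_0=0$.
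   - For $t=0,\dots,J-1$:
     - $z_{t+1}=z_t+d_t$;
     - $a_t=\mathrm{Transfer}_r(U[z_t,z_{t+1}])$ and $\hat a_t=\mathrm{Draw}(a_t,1/n)$;
     - $d_{t+1}$ is the projection of $d_t-(\alpha/J)\hat a_t$ onto $B_\alpha(0)$.
   - Set $z^{k+1}=z_J$.
3. Return $\sigma z^k$, with $k$ uniform in $\{1,\dots,N\}$.

**Algorithm 2: $\mathrm{Transfer}_j(\nu)$**

1. If $j=0$, sample $Y_t\sim\nu$ and $X_t=\mathrm{Draw}(Y_t,1)$ for $t=0,\dots,J-1$, and return $J^{-1}\sum_t\nabla G_{0,2}(X_t)$.
2. Otherwise set $u_0=0$. For $t=0,\dots,J-1$:
   - sample $Y_t\sim\nu$ and set $a_t=\mathrm{Sweep}_j(Y_t,u_t)$;
   - $b_t=\mathrm{Transfer}_{j-1}(\nu*U[0,u_t])$;
   - $u_{t+1}=u_t+\mu_j(b_t-a_t)$.
3. Return $J^{-1}\sum_ta_t$.

**Algorithm 3: $\mathrm{Sweep}_j(Y,u)$**

1. Set $X_0=\mathrm{Draw}(Y,1)$ and $\tau_i=2-i/M_j$.
2. For $i=0,\dots,M_j-1$:
   - $h_i=\nabla G_{j,\tau_i}(X_i)$, kept implicit;
   - $X_{i+1}=\mathrm{Draw}\big(X_i+(u-2\mu_jh_i)/M_j,\ 1/M_j\big)$.
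3. Return $M_j^{-1}\sum_ih_i$.

All samples use fresh randomness. Each law $\nu$ is a convolution of uniform laws on segments with implicit endpoints. Sampling an implicit $Y\sim\nu$ therefore only requires sampling scalars. The outputs of $\mathrm{Transfer}_j$ and $\mathrm{Sweep}_j$ have weight one at level $j$ and weight zero at all other levels.

The outer loop is the online-to-nonconvex conversion of [5]. The variance schedule in Sweep discretizes the heat-semigroup martingale used in stochastic control proofs of Gaussian inequalities (see [13]). The update of $u_t$ is an approachability iteration [1], and holding the expensive vector fixed during many cheap steps is in the spirit of gradient sliding [12].

### 2.2. Convergence analysis with exact draws

In this subsection Draw is assumed to be exact. The first result relates the output of a sweep to the increment of $\Phi$. The positive term $\mu_j\mathbb E\|a\|^2$ is the key point, because individual coarse gradients can have norm of order $K_j$.

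**Proposition 1.** For fixed $Y,u$, the output $a$ of $\mathrm{Sweep}_j(Y,u)$ satisfies

$$
\mathbb E\,a^\top u\ \ge\ \Phi(Y+u)-\Phi(Y)+\mu_j\mathbb E\|a\|^2-3\mu_j\kappa^2-\frac{\|u\|^2}{4J\mu_j}.
$$

**Proof.** Drop the index $j$ from $K_j,\mu_j,M_j$. Put $s_i=(u-2\mu h_i)/M$ and $V=M^{-1}\sum_i\mathbb E\|h_i\|^2$, so that $V\ge\mathbb E\|a\|^2$. Since $\tau_{i+1}+1/M=\tau_i$, Lemma 1 gives

$$
\mathbb E[G_{j,\tau_{i+1}}(X_{i+1})\mid X_i]=G_{j,\tau_i}(X_i+s_i)\le G_{j,\tau_i}(X_i)+h_i^\top s_i+\frac{\kappa K}2\|s_i\|^2 .
$$

We have $\|s_i\|^2\le2(\|u\|^2+4\mu^2\|h_i\|^2)/M^2$ and $\kappa K/M\le1/(4J\mu)$. Also $\mathbb E\,G_{j,2}(X_0)=G_{j,3}(Y)$. Summing over $i$ yields

$$
\mathbb E\,G_{j,1}(X_M)-G_{j,3}(Y)\le\mathbb E\,a^\top u-2\mu V+\frac{\mu V}J+\frac{\|u\|^2}{4J\mu}. \tag{2.2}
$$

On the other hand, $X_M=Y+u-2\mu a+\Xi$, where $\Xi\sim\mathcal N(0,2I)$ is the sum of the noises of the draws. The function $G_{0,1}$ is $\kappa$-Lipschitz and $|g_j-g_0|\le2K$. Hence the left side of (2.2) is at least

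$$
\mathbb E\,G_{0,1}(Y+u+\Xi)-2\kappa\mu\,\mathbb E\|a\|-\Phi(Y)-4K\ \ge\ \Phi(Y+u)-\Phi(Y)-2\kappa\mu\sqrt V-4K .
$$

This step does not require $a$ and $\Xi$ to be independent. The claim follows from $2\kappa\sqrt V\le2\kappa^2+V/2$, $J\ge2$ and $4K\le\mu\kappa^2$. $\square$

For a law $\nu$ put $\Phi_\nu(e)=\mathbb E_{Y\sim\nu}\Phi(Y+e)$, which is again $\kappa$-Lipschitz. We shall use that every $\kappa$-Lipschitz $C^1$ function $\Psi$ satisfies

$$
\Big|\int_0^1\nabla\Psi(e+su)^\top u\,ds-\big(\Psi(u)-\Psi(0)\big)\Big|\le2\kappa\|e\|. \tag{2.3}
$$

The next result shows that Transfer returns, up to a small error, an average of gradients of $\Phi$ at nearby points. The error does not depend on $K_j$.

**Proposition 2.** Let $\eta_j=7^j\kappa/\sqrt J$, so that $\eta_j\le1$ for $j\le r$. For fixed $\nu$, let $a$ be the output of $\mathrm{Transfer}_j(\nu)$. There is a random probability measure $\pi$, determined by the run, such that

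$$
\mathbb E\Big\|a-\int\nabla\Phi_\nu\,d\pi\Big\|^2\le\eta_j^2,\qquad \mathbb E\int\|e\|\,d\pi(e)\le J\mu_j .
$$

**Proof.** We use induction on $j$. For $j=0$, the output is an average of $J$ independent vectors with mean $\nabla\Phi_\nu(0)$ and norm at most $\kappa$. Take for $\pi$ the point mass at $0$.

Let $j\ge1$, and write $\mu=\mu_j$ and $\eta=\eta_{j-1}$. Let $\mathbb E_t$ denote expectation given the run before iteration $t$. The induction hypothesis associates a measure $\pi_t$ with $b_t$. Setting

$$
\Gamma_t=\int\!\!\int_0^1\nabla\Phi_\nu(e+su_t)\,ds\,d\pi_t(e),
$$

it gives $\mathbb E_t\|b_t-\Gamma_t\|^2\le\eta^2$ and $\mathbb E_t\int\|e\|\,d\pi_t\le J\mu_{j-1}\le\mu$. In particular $\mathbb E_t\|b_t\|^2\le4\kappa^2$. By (2.3) and $2\kappa\le\kappa^2$,

$$
\mathbb E_t\,b_t^\top u_t\le\Phi_\nu(u_t)-\Phi_\nu(0)+\mu\kappa^2+\eta\|u_t\| .
$$

Average Proposition 1 over $Y_t\sim\nu$ and subtract. The increments of $\Phi_\nu$ cancel, leaving

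$$
\mathbb E_t(b_t-a_t)^\top u_t\le4\mu\kappa^2+\eta\|u_t\|+\frac{\|u_t\|^2}{4J\mu}-\mu\,\mathbb E_t\|a_t\|^2 .
$$

Insert this in

$$
\|u_{t+1}\|^2\le\|u_t\|^2+2\mu(b_t-a_t)^\top u_t+2\mu^2\|a_t\|^2+2\mu^2\|b_t\|^2 .
$$

The terms containing $\|a_t\|^2$ cancel as well. Using $2\mu\eta\|u_t\|\le\|u_t\|^2/(2J)+2J\mu^2\eta^2$ and $\kappa^2\le J\eta^2$, we obtain

$$
\mathbb E_t\|u_{t+1}\|^2\le\Big(1+\frac1{2J}\Big)\|u_t\|^2+2\mu\eta\|u_t\|+16\mu^2\kappa^2\le\Big(1+\frac1J\Big)\|u_t\|^2+18J\mu^2\eta^2 .
$$

Since $u_0=0$ and $(1+1/J)^J-1\le2$, it follows that

$$
\mathbb E\|u_t\|^2\le(6J\mu\eta)^2\qquad(0\le t\le J). \tag{2.4}
$$

Define $\pi=J^{-1}\sum_tU[0,u_t]*\pi_t$. Then $\int\nabla\Phi_\nu\,d\pi=J^{-1}\sum_t\Gamma_t$, while

$$
a=\frac1J\sum_tb_t-\frac{u_J}{J\mu}.
$$

By (2.4), the $L^2$ distance between these two vectors is at most $\eta+6\eta=\eta_j$. Finally, $\mathbb E\int\|e\|\,d\pi\le3J\mu\eta+\mu\le J\mu$, because $\eta\le1/7$ and $J\ge2$. $\square$

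**Theorem 1.** Under (2.1), DF-AT with exact draws returns a $(\delta,\epsilon)$-stationary point with probability at least $7/8$.

**Proof.** Consider one epoch, condition on its starting point $z_0$, and put $\mathcal C=\partial_{5\sqrt n}\,g(z_0)$. Let $\pi_t$ be the measure that Proposition 2 associates with $a_t$, and let

$$
\Gamma_t=\int\!\!\int_0^1\nabla\Phi(z_t+sd_t+e)\,ds\,d\pi_t(e),\qquad \bar a=\frac1J\sum_t\hat a_t .
$$

Since $\mathbb E\|\hat a_t-a_t\|^2=1$, we have $\mathbb E\|\hat a_t-\Gamma_t\|^2\le4$ and $\mathbb E\|\hat a_t\|^2\le4\kappa^2$.

We first compare $\bar a$ with $\mathcal C$. By Lemma 1, $\Gamma_t$ is within distance one of the average of $\nabla g(z_t+sd_t+e+\sqrt3Z)$ over $s$, $e\sim\pi_t$ and $Z$. The argument of $\nabla g$ lies in $B_{5\sqrt n}(z_0)$ unless $\|e\|>\sqrt n$ or $\|Z\|^2>3n$. By the inequalities of Markov and Chebyshev and by (2.1), the expected mass of these exceptions is at most

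$$
\frac{J\mu_r}{\sqrt n}+\frac1{2n}\le\frac1{2\kappa}.
$$

Replacing the exceptional gradients by an element of $\mathcal C$ changes each of them by at most $2\kappa$. Hence $\mathbb E\operatorname{dist}(\Gamma_t,\mathcal C)\le2$, and convexity of $\mathcal C$ gives

$$
\operatorname{dist}(0,\mathcal C)\le\mathbb E\|\bar a\|+4 . \tag{2.5}
$$

We next bound the decrease of $\Phi$. For every $d\in B_\alpha(0)$, nonexpansiveness of the projection and telescoping of $\|d_t-d\|^2$ give

$$
\sum_t\hat a_t^\top(d_t-d)\le\frac{\alpha J}2+\frac\alpha{2J}\sum_t\|\hat a_t\|^2 .
$$

Choose $d$ to minimize $\bar a^\top d$. Since $\alpha J=\sqrt n$ and $\kappa^2\le J$, we get $\mathbb E\sum_t\hat a_t^\top d_t\le\sqrt n\,(5/2-\mathbb E\|\bar a\|)$. By (2.3), Proposition 2 and (2.1),

$$
\mathbb E\,\Phi(z_J)-\Phi(z_0)\le\mathbb E\sum_t\hat a_t^\top d_t+2\alpha J+2\kappa J^2\mu_r\le\sqrt n\,(5-\mathbb E\|\bar a\|). \tag{2.6}
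$$

Combining (2.5) and (2.6) and averaging over the epochs,

$$
\frac1N\sum_{k=1}^N\mathbb E\operatorname{dist}\big(0,\partial_{5\sqrt n}\,g(z^k)\big)\le9+\frac{\Phi(z^1)-\inf\Phi}{N\sqrt n}\le10 .
$$

The last step uses $\Phi(z^1)-\inf\Phi\le80\Delta/(\epsilon\sigma)+(\kappa-1)\sqrt{3n}+2\le N\sqrt n$. By Markov's inequality, the distance at the returned point exceeds $80$ with probability at most $1/8$. $\square$

### 2.3. Work analysis with inexact draws

We now implement Draw. The proof combines a device from the theory of $K$-convexity, which isolates the linear part of a bounded function [16], with Poisson rejection sampling in the form given in [3].

**Proposition 3.** Let $v$ be an implicit vector with weights $w_j$. Let $\tau>0$ and $\beta\in(0,1/2]$, and put

$$
A_j=(r+1)\big(1+\kappa^2K_j^2w_j^2/\tau\big).
$$

One can sample from a law within total variation distance $\beta$ of $\mathcal N(v,\tau I)$, using in expectation at most $CA_j\log^3(A_j/\beta)$ solves of level $j$, and none if $w_j=0$.

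**Proof.** Put $\tau'=\tau/(r+1)$. We sample the part of each level independently with variance $\tau'$, and add the results to $v_0$. A level of weight zero contributes only Gaussian noise. It thus suffices to treat $v=\sum_i\lambda_i\nabla G_{j,\tau_i}(z_i)$, of weight $w>0$, with error $\beta/(r+1)$. Fix an integer $D\ge1$. Function norms below refer to the standard Gaussian measure.

*Step 1: a bounded function whose linear part represents $v$.* We have $\nabla G_{j,\tau_i}(z_i)=\mathbb E[Z\varphi_i(Z)]$, where

$$
\varphi_i(z)=\frac{g_j(z_i+\sqrt{\tau_i}z)-g_j(z_i-\sqrt{\tau_i}z)}{2\sqrt{\tau_i}} .
$$

This function is within $K_j$ of an odd $\kappa_0$-Lipschitz function $\varphi_i^0$, where $\kappa_0=\kappa-1$. Gaussian concentration gives $\mathbb P(|\varphi_i^0|>t)\le2\exp(-t^2/(2\kappa_0^2))$, and integration gives

$$
\|(|\varphi_i^0|-t)_+\|_2\le2\kappa_0\exp(-t^2/(4\kappa_0^2)).
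$$

Let $\bar\varphi_i$ be $\varphi_i$ clipped to $[-B,B]$, where $B=2\kappa K_j\sqrt D$. Since $B-K_j\ge2\kappa_0\sqrt D$, we have $\|\varphi_i-\bar\varphi_i\|_2\le B2^{-D}$. By Bessel's inequality, the function $\varphi=(wB)^{-1}\sum_i\lambda_i\bar\varphi_i$ satisfies

$$
|\varphi|\le1,\qquad\|\mathbb E[Z\varphi(Z)]-v/(wB)\|\le2^{-D}.
$$

*Step 2: removing the nonlinear part.* Bernstein's inequality states that $|\Pi'(0)|\le2D\max_{[-1/2,1/2]}|\Pi|$ for every polynomial $\Pi$ of degree at most $D$. By the Hahn–Banach theorem, there is a signed measure $\Lambda$ on $[-1/2,1/2]$, of total variation at most one, with $\int\Pi\,d\Lambda=\Pi'(0)/(2D)$ for all such $\Pi$. Define

$$
\psi=\int T_\vartheta\varphi\,d\Lambda(\vartheta),\qquad T_\vartheta\varphi(z)=\mathbb E\,\varphi\big(\vartheta z+\sqrt{1-\vartheta^2}Z\big).
$$

The operator $T_\vartheta$ multiplies the Hermite component of degree $k$ by $\vartheta^k$. In passing from $\varphi$ to $\psi$, the linear component is therefore divided by $2D$, and the other components of degree at most $D$ vanish. The remaining ones are multiplied by numbers of modulus at most $2^{-D-1}$. With $v'=v/(2DwB)$, this gives

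$$
\|\psi-\langle v',\cdot\rangle\|_2\le2^{-D}. \tag{2.7}
$$

Also $|\psi|\le1$, and $\|v'\|\le1/2$ by Lemma 1. Sampling $\vartheta$, the index $i$ and $Z$ produces an unbiased estimate of $\psi(z)$, with values in $[-1,1]$, from two solves.

*Step 3: rejection sampling.* Propose $z\sim\mathcal N(0,I)$. Generate a Poisson(2) number of independent estimates $\psi_1,\psi_2,\dots$ of $\psi(z)$, and accept with probability $\prod_l(1+\psi_l)/2$. Given $z$, the acceptance probability is $e^{\psi(z)-1}\ge e^{-2}$. An accepted point thus costs at most $4e^2$ solves in expectation, and its density relative to $\mathcal N(0,I)$ is proportional to $e^\psi$.

The inequality $|e^a-e^b|\le|a-b|(e^a+e^b)/2$, together with (2.7) and Cauchy–Schwarz, gives $\|e^\psi-e^{\langle v',\cdot\rangle}\|_1\le3\cdot2^{-D}$. Since $\mathbb E\,e^{\langle v',Z\rangle}\ge1$, the accepted point is within total variation $3\cdot2^{-D}$ of $\mathcal N(v',I)$.

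*Step 4: averaging.* Take $m=\lceil(2DwB)^2/\tau'\rceil\le16D^3A_j$ accepted points. Multiply their mean by $2DwB$, and add independent Gaussian noise of variance $\tau'-(2DwB)^2/m$. The result is within total variation $3m2^{-D}$ of $\mathcal N(v,\tau'I)$. The choice $D=\lceil C\log(A_j/\beta)\rceil$ completes the proof. $\square$

**Theorem 2.** DF-AT can be implemented so that it returns a $(\delta,\epsilon)$-stationary point with probability at least $3/4$, with the following bounds.

(i) Under (2.1), the expected number of solves of level $j=0,\dots,r$ is at most

$$
CNJ^{3r+7}\log^3(Nn)\,K_j^2K_{j+1}^2 .
$$

(ii) If $r\ge1$ and $4\kappa J^{r+2}\le\sqrt n$, the levels can be chosen so that the expected work is at most

$$
CNJ^{5r+12}\,n^{1/r}\log^3(Nn)\,\mathcal W(\zeta_\star).
$$

**Proof.** The number of draws is deterministic, and by (2.1) it is at most $Nn^C$. Apply Proposition 3 with $\beta$ equal to one eighth of its reciprocal. The run can then be coupled with a run using exact draws, so that the two agree with probability at least $7/8$. Theorem 1 gives the success probability.

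(i) All the following weight bounds are deterministic. In $\mathrm{Transfer}_i$, the vector $u_t$ has weight at most $J\mu_i$ at levels $i$ and $i-1$, and weight zero elsewhere. Consider one of the $NJ$ inner iterations of Algorithm 1. We sum $A_j$ over its draws with $w_j>0$, using $(r+1)\kappa^2\le J$.

- There are at most $2J^{r+1}$ draws of the form $\mathrm{Draw}(Y,1)$. Each has $w_j\le2J\mu_{j+1}$, and hence $A_j\le5J^3K_j^2\mu_{j+1}^2$.
- There are at most $2J^r$ sweeps. Step 2 of $\mathrm{Sweep}_i$ uses level $j$ only if $i\in\{j,j+1\}$. It makes $M_i\le5J\kappa\mu_i^2$ draws, with variance $1/M_i$ and $w_j\le2J\mu_i/M_i$. Their values of $A_j$ sum to at most $9J^3K_j^2\mu_{j+1}^2$.
- The draw of $\hat a_t$ uses only level $r$, with $A_r\le2JK_r^2n$.

Since $\mu_{j+1}\le J^{r+1}K_{j+1}$, the sum is at most $CJ^{3r+6}K_j^2K_{j+1}^2$. By (2.1), every $\log(A_j/\beta)$ is at most $C\log(Nn)$. This proves (i).

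(ii) Let $\bar K=\sqrt n/(4\kappa J^{r+2})$ and $b=\bar K^{1/r}$, and put $m_j=\inf_{1\le k\le b^j}k^2c(k\zeta_\star)$. By (1.2), $m_j\le b^{-2j}\mathcal W(\zeta_\star)$.

Start with $K_0=1$. If $m_j=m_{j-1}$, set $K_j=K_{j-1}$. Otherwise choose $K_j\in(b^{j-1},b^j]$ attaining $m_j$ within a factor two. The levels are nondecreasing and satisfy (2.1), and $K_j^2c(K_j\zeta_\star)\le2m_j$ for all $j\le r$. Hence

$$
\sum_{j=0}^rK_j^2K_{j+1}^2\,c(K_j\zeta_\star)\le\Big(2rb^2+\frac{2n}{\bar K^2}\Big)\mathcal W(\zeta_\star)\le CJ^{2r+5}n^{1/r}\,\mathcal W(\zeta_\star).
$$

Together with (i), this proves (ii). $\square$

## 3. Lower Bounds on the Lower-Level Work

Formula (1.2) reflects two obstructions. A solve with tolerance $k\zeta_\star$ may reveal only about $k^{-2}$ units of information. It may also reveal nothing until about $k^2$ units have been collected. We construct one random instance that has both properties at all tolerances.

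Throughout this section $n\ge1000$, $L\ge20\epsilon$, $\Delta\ge50\delta\epsilon$ and $x_0=0$. Given an integer $\bar q\ge1$, put

$$
\ell=\sqrt{1000\log(n\bar q)},\qquad\hat\zeta=\frac{1536\,\ell\,\delta\epsilon}{L_F\sqrt n}. \tag{3.1}
$$

To a run with tolerances $\zeta_1,\zeta_2,\dots$ we attach $k_i=\max\{1,\zeta_i/\hat\zeta\}$ and the counter

$$
S_0=1,\qquad S_i=\begin{cases}S_{i-1}+k_i^{-2}&\text{if }k_i^2\le S_{i-1},\\ S_{i-1}&\text{otherwise.}\end{cases}
$$

In the first case, solve $i$ is called *informative*. The construction below combines hiding by concentration, as in [17], with random evaluation noise, as in [18].

**Proposition 4.** For every method there is an instance, with $\bar F$ smooth and convex, on which the following event has probability at most $1/4$: the method stops after $q\le\bar q$ solves, has $S_q\le n/2$, and returns a $(\delta,\epsilon)$-stationary point.

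**Proof.** *Step 1: the objectives.* Let $[t]$ be the projection of $t$ onto $[-8\delta,8\delta]$. Let $\hat x=x/\|x\|$, with a fixed unit vector when $x=0$. Define

$$
\chi(R,t)=20\epsilon\sqrt{R^2-2R[t]+256\delta^2},\qquad\bar F_\theta(x)=\chi(\|x\|,\theta^\top\hat x).
$$

The radicand is at least $3R^2/4$, so $\chi$ is $24\epsilon$-Lipschitz in $t$. Call $\theta$ *admissible* if $\|\theta\|\le8\delta$. In that case

$$
\bar F_\theta(x)=20\epsilon\sqrt{\|x-\theta\|^2+256\delta^2-\|\theta\|^2}
$$

is smooth, convex and $20\epsilon$-Lipschitz, and $\bar F_\theta(0)-\inf\bar F_\theta\le50\delta\epsilon$. It is the reduced objective for $F(x,y)=L_Fy$, $\mathcal Z=\mathbb R$ and $f(x,z)=(z-\bar F_\theta(x)/L_F)^2$.

Suppose $R=\|x-\theta\|\ge2\delta$. Every gradient in $B_\delta(x)$ then has component at least $20\epsilon(R-\delta)/(R+17\delta)>\epsilon$ along $x-\theta$. So every $(\delta,\epsilon)$-stationary point is within distance $2\delta$ of $\theta$.

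Draw $\theta\sim\mathcal N(0,s^2I)$ with $s=4\delta/\sqrt n$. By Markov's inequality, $\theta$ is admissible with probability at least $3/4$.

*Step 2: the solver.* Given $\zeta$, let $h$ be the largest integer power of two not exceeding $L_F\zeta/(96\epsilon)$. By (3.1),

$$
\zeta=k\hat\zeta\quad\Longrightarrow\quad h>2\ell sk. \tag{3.2}
$$

For each $h$, fix a finite $h/(8\delta)$-net of the unit sphere. Let $v$ be its point nearest to $\hat x$, with ties broken in a fixed order. For each of the countably many pairs $(v,h)$, draw in advance an independent $\xi_{v,h}\sim\mathcal N(0,h^2/\ell^2)$. Let $\bar\xi_{v,h}$ be its projection onto $[-h,h]$. Set

$$
\tilde y(x,\zeta)=L_F^{-1}\chi\big(\|x\|,\ \mathrm{thr}_h(\theta^\top v+\bar\xi_{v,h})\big),\qquad\mathrm{thr}_h(t)=t\,\mathbf 1\{|t|>2h\}.
$$

For admissible $\theta$, the second argument of $\chi$ is within $4h$ of $\theta^\top\hat x$. The error of $\tilde y$ is thus at most $96\epsilon h/L_F\le\zeta$. Every such realization is a fixed Borel mapping satisfying Assumption 1.

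*Step 3: a simulated run.* Fix the random seed of the method, and run it with modified answers. An informative solve uses $\xi_{v,h}$ in place of $\bar\xi_{v,h}$. Any other solve receives $L_F^{-1}\chi(\|x\|,0)$. Abort, with output $0$, just before a solve that would make $i>\bar q$ or $S_i>n/2$.

Condition on the measurements $\theta^\top v+\xi_{v,h}$ of the informative solves up to time $i$. They determine the simulated run up to that time. The conditional law of $\theta$ is Gaussian, say $\mathcal N(\hat\theta_i,\Sigma_i)$, with $\Sigma_i\preceq s^2I$. A repeated measurement changes nothing. A new one lowers the trace of the covariance by

$$
\frac{\|\Sigma_{i-1}v\|^2}{v^\top\Sigma_{i-1}v+h^2/\ell^2}\le s^2\min\Big\{1,\frac{s^2\ell^2}{h^2}\Big\}\le\frac{s^2}{k_i^2},
$$

where we used (3.2) when $k_i>1$. Therefore

$$
\operatorname{tr}\Sigma_i\ge s^2(n-S_i). \tag{3.3}
$$

At the end of the run, $\|\theta-\hat\theta\|^2$ has conditional mean at least $8\delta^2$ and conditional variance at most $2ns^4$. By Anderson's inequality, a ball of given radius has the largest Gaussian measure when it is centered at the mean. Chebyshev's inequality now shows that the simulated output $\bar x$ satisfies

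$$
\mathbb P(\|\bar x-\theta\|\le2\delta)\le32/n. \tag{3.4}
$$

*Step 4: comparison with the true run.* The value $S_{i+1}$ is known at time $i$. For $m=0,\dots,\lceil\log_2n\rceil$, the last time $T_m$ at which $S_i\le2^m$ is thus a bounded stopping time. By (3.3),

$$
\mathbb E\|\hat\theta_{T_m}\|^2=ns^2-\mathbb E\operatorname{tr}\Sigma_{T_m}\le s^22^m .
$$

Doob's inequality for the martingale $\hat\theta_i$ gives $\mathbb P(\max_{i\le T_m}\|\hat\theta_i\|^2>\ell^2s^22^{m-1})\le2/\ell^2$. A union bound over $m$ shows that, with probability at least $0.99$,

$$
\|\hat\theta_i\|\le\ell s\sqrt{S_i}\quad\text{for all }i. \tag{3.5}
$$

Moreover, except with probability $4\bar q\exp(-\ell^2/2)<0.01$, every solve of the simulated run satisfies

$$
|(\theta-\hat\theta_{i-1})^\top v|\le\ell s,\qquad|\xi_{v,h}|\le h. \tag{3.6}
$$

The first bound follows from the conditional Gaussian law. The second holds because $\xi_{v,h}$ is independent of the past when its pair is first visited.

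Under (3.5) and (3.6), informative solves receive their true answers. For any other solve we have $k_i>\sqrt{S_{i-1}}\ge1$, so (3.2) gives $|\theta^\top v|\le2\ell sk_i<h$. The threshold then returns zero, and the simulated answer is again the true one.

By (3.4), the probability that $\theta$ is admissible and the event in the statement occurs is at most $0.02+32/n<3/16$. Conditioning on admissibility and averaging yields the required instance. $\square$

**Theorem 3.** Suppose that a method achieves $W$, and define $\hat\zeta$ by (3.1) with $\bar q=\max\{1,\lceil4W\rceil\}$. Then:

(i) $W\ge\mathcal W(\hat\zeta)/16$.

(ii) If the tolerances are nonincreasing in every run, then $W\ge n\,c(\hat\zeta)/16$.

(iii) The bound in (ii) also holds, for arbitrary tolerances, if the method achieves $W$ against solvers whose answers meet the tolerance but may depend on earlier calls.

**Proof.** Take the instance of Proposition 4. The method fails with probability at most $1/4$, and its work exceeds $4W$ with probability at most $1/4$. Since $c\ge1$, a run with work at most $4W$ makes at most $\bar q$ solves. Hence some run has work at most $4W$ and final counter $S_q>n/2$. Fix this run. Its first informative solve has $k_i=1$, because $S_0=1$.

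(i) Let $1\le K\le\sqrt n$ and $\Theta=\min\{K^2,n/2\}$. Let $I$ be the set of informative solves with $S_{i-1}\le\Theta$. For $i\in I$ we have $k_i\le K$, and

$$
\sum_{i\in I}k_i^{-2}\ge\max\{1,\Theta-1\}\ge K^2/4 .
$$

Since $\zeta_i\le k_i\hat\zeta$,

$$
4W\ge\sum_{i\in I}c(k_i\hat\zeta)\ge\frac{K^2}4\inf_{1\le k\le K}k^2c(k\hat\zeta).
$$

Take the supremum over $K$.

(ii) From the first informative solve on, all tolerances are at most $\hat\zeta$. At least $n/2-1\ge n/4$ such solves are needed to reach $S_q>n/2$.

(iii) Use the same objectives and the same law of $\theta$, with the following solver. If $\zeta\le\hat\zeta$, it answers exactly. Otherwise, let $\hat\theta$ be the projection of $\theta$ onto the span of the directions $\hat x$ of the earlier calls with tolerance at most $\hat\zeta$. The solver returns $L_F^{-1}\chi(\|x\|,\hat\theta^\top\hat x)$ if this meets the tolerance, and falls back to the exact answer if it does not.

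Simulate the run without the fallback. Abort before it makes more than $\bar q$ solves, or more than $n/2$ solves with tolerance at most $\hat\zeta$. Given the exact measurements $\theta^\top\hat x$, the law of $\theta$ is Gaussian with mean $\hat\theta$. Its covariance is $s^2$ times a projection of rank at least $n/2$, so (3.4) holds.

The fallback would be needed only if $|(\theta-\hat\theta)^\top\hat x|>L_F\hat\zeta/(24\epsilon)=16\ell s$. Over the whole run this has probability below $0.01$. Arguing as above, on some admissible instance there is a run with work at most $4W$ that makes more than $n/2$ solves with tolerance at most $\hat\zeta$. $\square$

We can now state the main result.

**Theorem 4.** Fix $L_F,L,\Delta,\delta,\epsilon$ with $L\ge20\epsilon$ and $\Delta\ge50\delta\epsilon$. Fix a cost that is doubling, that is, $\sup_\zeta c(\zeta/2)/c(\zeta)<\infty$. Then, as $n\to\infty$,

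$$
n^{-o(1)}\,\mathcal W(\zeta_\star)\le W^*(n)\le n^{o(1)}\,\mathcal W(\zeta_\star).
$$

Among methods with a fixed tolerance, or with nonincreasing tolerances, the minimax work is $n^{1+o(1)}c(\zeta_\star)$. For $c(\zeta)=\max\{1,\zeta^{-p}\}$,

$$
\lim_{n\to\infty}\frac{\log W^*(n)}{\log n}=\begin{cases}1+p/2,&0\le p\le2,\\ 2,&2\le p\le4,\\ p/2,&p\ge4.\end{cases}
$$

**Proof.** Apply Theorem 2(ii) with $r=\lceil(\log n)^{1/3}\rceil$. Its hypothesis holds for large $n$, and the factor multiplying $\mathcal W(\zeta_\star)$ is $\exp(O((\log n)^{2/3}))$. This is the upper bound.

By doubling, $\mathcal W(\zeta_\star)\le n\,c(\zeta_\star)$ is polynomially bounded in $n$. For the lower bound it is therefore enough to consider polynomially bounded $W$. Then $\hat\zeta/\zeta_\star=O(\sqrt{\log n})$ in Theorem 3. By doubling again, replacing $\hat\zeta$ by $\zeta_\star$ changes $c$ and $\mathcal W$ by at most a power of $\log n$. Theorem 3(i) gives the lower bound.

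For the restricted classes, combine Theorem 3(ii) with Theorem 2(i) for $r=0$, which uses only the tolerance $\zeta_\star$.

For a power cost, $c(k\zeta_\star)\asymp n^{p/2}k^{-p}$ uniformly in $1\le k\le\sqrt n$. Thus

$$
\mathcal W(\zeta_\star)\asymp n^{p/2}\sup_{1\le K\le\sqrt n}\min\{K^2,K^{4-p}\},
$$

and the three exponents follow. $\square$

**Remark 2.** The analysis in [2] assumes a mapping $\tilde y(x,\zeta)$, whereas its experiments warm-start the solver. Theorems 3(iii) and 4 show that, for $p>2$, a fixed mapping and a history-dependent solver have polynomially different worst-case complexities. The comparison uses the same cost $c$ in both models. It does not account for the lower cost per solve that a warm start may bring.

## 4. Handling of Upper-Level Inequality Constraints

We return to (1.1), with $\bar H_i(x)=H_i(x,y(x))$ for $i=1,\dots,m$. Bounds on $x$ are included among these constraints, and evaluations at infeasible points are allowed. As in [2], we use the penalty function

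$$
Q_\rho(x)=\bar F(x)+\frac1\rho\max\{0,\bar H_1(x),\dots,\bar H_m(x)\}.
$$

We need a uniform constraint qualification at scale $\delta$. Related conditions and Goldstein–KKT notions appear in [8].

**Assumption 4.** Each $H_i$ is Lipschitz in $y$ uniformly in $x$, each $\bar H_i$ is Lipschitz, and each $x\mapsto H_i(x,\tilde y(x,\zeta))$ is Borel measurable. There is $\gamma>0$ with the following property. If $B_\delta(x)$ contains no feasible point, then some unit vector $d$ satisfies $\xi^\top d\le-\gamma$ for all $x'\in B_\delta(x)$, all $i$ with $\bar H_i(x')\ge0$, and all $\xi\in\partial\bar H_i(x')$.

**Proposition 5.** Let $0<\rho<\gamma/(L+\epsilon)$, and let $\bar x$ be $(\delta,\epsilon)$-stationary for $Q_\rho$. Then $B_\delta(\bar x)$ contains a feasible point, and there are $\lambda_i\ge0$ such that

$$
\operatorname{dist}\Big(0,\ \partial_\delta\bar F(\bar x)+\sum_i\lambda_i\partial_\delta\bar H_i(\bar x)\Big)\le\epsilon .
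$$

Moreover, $\lambda_i>0$ only if $\bar H_i$ vanishes somewhere in $B_\delta(\bar x)$.

**Proof.** By the sum and maximum rules [4], each element of $\partial Q_\rho(x')$ belongs to $\partial\bar F(x')+\sum_i\lambda_i'\partial\bar H_i(x')$ for some $\lambda'\ge0$. Here $\lambda_i'>0$ only if $\bar H_i(x')\ge0$, and $\sum_i\lambda_i'=1/\rho$ if $x'$ is infeasible.

If the ball contained no feasible point, every $\xi\in\partial_\delta Q_\rho(\bar x)$ would satisfy $\xi^\top d\le L-\gamma/\rho<-\epsilon$. This contradicts stationarity.

The multipliers are obtained by averaging the vectors $\lambda'$ in a convex combination that certifies stationarity. If $\lambda_i>0$, then $\bar H_i$ is nonnegative at some point of the ball and nonpositive at a feasible one. By continuity it vanishes in the ball. $\square$

The penalized problem satisfies Assumptions 1 and 2 with larger constants. When these constants do not depend on $n$, DF-AT applied to $Q_\rho$ therefore finds such a Goldstein–KKT point within the upper bound of Theorem 4.

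## 5. Conclusions

Formula (1.2) gives the dimension dependence of the optimal lower-level work for every doubling cost. For power costs there are two transitions. Adaptive accuracy starts to improve the exponent at $p=2$, and the saving reaches a full factor $n^{1-o(1)}$ at $p=4$. Any improvement of the exponent requires a method that returns to loose tolerances after tight ones, and it fails against solvers with arbitrary history-dependent errors.

The optimality statements concern the dimension, with $L/\epsilon$ and $\Delta/(\delta\epsilon)$ fixed. They do not exclude savings in the other parameters when $p\le2$, or on small problems such as those tested in [2]. The overhead $n^{o(1)}$ of DF-AT is large, and no claim of practical efficiency is made. It remains open whether this overhead can be made polylogarithmic, and what the optimal joint dependence on $n$, $\delta$ and $\epsilon$ is.
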